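\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global super-linear convergence on block-separable composite problems after $\widetilde\Theta(\sqrt n)$ oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known global guarantees for quasi-Newton and other gradient-based methods involve a waiting time that is polynomial in the condition number or at least linear in the dimension $n$. We show that both costs can be avoided for composite problems $\min f+g$ in which the Hessian of $f$ is block diagonal with small blocks and $g$ is an arbitrary convex function coupling the blocks. We give a deterministic proximal variable metric method with rank-one updates that uses no line search, function values or barrier. From any starting point it reaches accuracy $\epsilon$ after $\sqrt n$ gradient evaluations and proximal steps, up to factors polynomial in the block size and in the logarithms of $n$, $1/\epsilon$ and the condition number. If the Hessian is Lipschitz, quadratic convergence begins within such a budget. We also prove that the exponent $1/2$ is optimal among deterministic methods, even those with exact Hessians and arbitrary proximal subproblems. For blocks of logarithmic size the two bounds agree up to logarithmic factors.
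\end{abstract}

\section{Introduction}

Quasi-Newton methods learn a metric from gradients. Their explicit super-linear rates were at first local \cite{RN21} and have since been made global \cite{JJM23,WFO24}. Consider $F=f+g$ on $\R^n$, where $f$ is smooth and strongly convex with condition number $\varkappa$, and $g$ is convex. Wang, Fadili and Ochs \cite{WFO24} proved that a cubic regularized proximal SR1 method, without line search, reduces the subgradient norm by a factor $(C/N^{1/2})^{N/2}$ in $N$ iterations. Their constant satisfies $C\ge n\varkappa$, so the bound is informative only after more than $(n\varkappa)^2$ iterations. They identify this waiting time as the cost of a global guarantee.

Other methods wait less, but every black-box bound known to us is of one of two kinds. It is polynomial in the conditioning, as for accelerated gradient and regularized Newton methods, or it is at least linear in $n$, as for cutting-plane methods. Without structure this cannot be avoided \cite{NY83}. Large problems usually do have structure, and the classical example in quasi-Newton theory is a sum of elements that each involve few variables \cite{GT82}. Sparsity of the Hessian is known to improve bounds of the first kind \cite{MP26}. As the authors of \cite{MP26} point out, it was not known to improve bounds of the second kind. We therefore ask:
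\begin{center}
\emph{Can a proximal variable metric method use the structure of the Hessian to reach its super-linear phase in far fewer than $n$ steps, however ill-conditioned the problem is?\\ If so, how many steps are necessary?}
\end{center}

We answer both questions when the Hessian of $f$ has $d\times d$ diagonal blocks and $d$ is small. The function $g$ is unrestricted, so the problem does not split. The class contains partially separable problems whose elements can be evaluated individually (Remark~\ref{rem:ps}). The answer is about $\sqrt n$ steps; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Scheme & Dependence on $n$ & Dependence on conditioning\\ \hline\hline
Cubic SR1 PQN \cite{WFO24} & $n^2$ & polynomial\\
Certified curvature reuse \cite{MP26} ($g=0$) & none & polynomial\\
Cutting planes \cite{Vai96,LSW15}, then Newton & $n$ & logarithmic\\
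Algorithm~\ref{alg2} & $n^{1/2}$ & polylogarithmic\\ \hline
Lower bound, proximal access to $g$ & $n^{1/2-1/(2d-2)}$ & holds for $\varkappa=n^{O(1)}$\\
Lower bound, $g$ known completely & $n^{1/3-4/d}$ & holds for $\varkappa=n^{O(1)}$\\ \hline
\end{tabular}
\caption{Oracle calls before super-linear convergence is guaranteed, for fixed block size $d$. Logarithms of $n$ are omitted.}\label{tab}
\end{table}

Like the trace potential of \cite{WFO24}, our potential refers to no Hessian. It is the Fenchel--Young gap of a block, averaged over a few probe points that the current metric places around the primal and dual iterates. The main step of the analysis is a trace inequality for two secant matrices (Lemma~\ref{lem:key}). It shows that whenever the potential is large, either a rank-one change of the metric or a proximal step reduces it.

\section{Related Works}

\paragraph{Global rates for quasi-Newton methods.}
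Global super-linear rates were obtained by online learning in \cite{JJM23}, and by regularization in \cite{WFO24,WFO25}. The closest result for structured Hessians is due to Mokhtari and Patitucci \cite{MP26}, who treat $g=0$. They replace $n$ by the number of gradient differences needed to recover a sparse Hessian \cite{CPR74}, which is $d$ in our setting. Their bounds are polynomial in $\varkappa$ and in the Lipschitz constant of the Hessian. Keeping one metric per element goes back to Griewank and Toint \cite{GT82}.

\paragraph{Cutting-plane methods.}
These need $O(n\log(1/\epsilon))$ gradients, up to logarithms \cite{Vai96,LSW15}. For sums of functions of $d_i$ variables each, Dong et al.\ \cite{DJLPY22} use about $\sum_i d_i$ calls to individual summands. Their calls are sequential, so in our setting their analysis gives about $n$ rounds.

\paragraph{Interior-point methods.}
The count $\sqrt n\log(1/\epsilon)$ is classical when a self-concordant barrier is available \cite{Ren88,NN94}. Vladu \cite{Vla23} gives a quasi-Newton version that needs only the gradient of the barrier. Our method also follows a path, but it sees only $\nabla f$ and proximal maps of $g$. We borrow the exponential weighting of blocks from robust interior-point methods \cite{CLS19,LSZ19}. The principle that a step either makes progress or improves the preconditioner appears in \cite{DH07,Vla23}.

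\paragraph{Lower bounds.}
Todd and Ye \cite{TY96} proved an $n^{1/3}$ bound for a family of primal-dual interior-point algorithms. Our bounds restrict only the oracles. We use the resisting-oracle method \cite{NY83}, the layer-by-layer hiding of information from \cite{Nem94}, and the polynomial set systems of \cite{NW94}.

\section{Problem Setup and Main Results}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $h^*$ for the convex conjugate of $h$. Let $n=md$. A point $x\in\R^n$ has blocks $x_1,\dots,x_m\in\R^d$, and superscripts count iterations. The set $\Xi\subset\R^d$ consists of the $2d$ signed coordinate vectors. In Sections 3 and 4, $\E$ is the average over $(\xi,\xi')\in\Xi\times\Xi$. It is a finite sum, and no randomness is used.

\subsection{Problem set up}
We consider
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x):=g(x)+f(x),\qquad f(x)=\sum_{i=1}^m f_i(x_i).
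\end{equation}
\begin{assum}\label{A1}
The function $g:\R^n\to\R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. Each $f_i:\R^d\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient.
\end{assum}
\begin{assum}\label{A2}
The function $f$ has an $L_H$-Lipschitz Hessian.
\end{assum}
Together these are the hypotheses of \cite{WFO24}, with the added requirement that $\nabla^2f$ be block diagonal. Let $\varkappa=L/\mu$, let $x^*$ be the minimizer and let $F^*=F(x^*)$. Our algorithms keep pairs $(x,y)$ with $-y\in\partial g(x)$, and we write
\[
F'(x):=\nabla f(x)-y\in\partial F(x).
\]
One proximal step from any point gives an initial pair $(x^0,y^0)$. The algorithms stop if $F'(x)=0$.

\subsection{Algorithms and main results}

Fix the parameters
\begin{equation}\label{par}
\begin{gathered}
K=60d+2\log m,\qquad \rho=\frac1{100d},\qquad \lambda=\frac{\rho^2}{8dK},\qquad \Gamma=\frac{8K}{\lambda},\\
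\beta=\frac{\lambda\rho^2}{800},\qquad \alpha=\frac{\beta}{K\Gamma},\qquad \theta=\frac{\alpha}{4K\sqrt m}.
\end{gathered}
\end{equation}
They depend only on $d$ and $m$, and $1/\theta=O(d^8K^5\sqrt m)$. Put $R=\|F'(x^0)\|/\mu\ge\|x^0-x^*\|$ and
\[
h_i(z)=f_i(z)+\tfrac L2\big(\|z-x^0_i\|-R\big)_+^2 .
\]
The added term vanishes at $x_i^*$. It makes $LI$ an adequate initial metric.

A \emph{frame} for a block, whose index we omit, is a tuple $(x,y,W,\tau)$ with $x,y\in\R^d$, $W$ invertible and $\tau>0$. Its metric is $G=(WW^\top)^{-1}$, and its local function is
\[
\phi(a)=\tau^{-1}\big(h(X)-\ip yX\big),\qquad X=x+\sqrt\tau\,Wa .
\]
For $\xi\in\Xi$ define the \emph{probes}
\begin{equation}\label{probes}
\begin{aligned}
a(\xi)&=\argmin_z\Big\{\phi(z)+\tfrac1{2\lambda}\|z-\xi\|^2\Big\}, & U(\xi)&=(\xi-a(\xi))/\lambda,\\
V(\xi)&=\argmin_z\Big\{\phi(z)-\ip\xi z+\tfrac\lambda2\|z\|^2\Big\}, & b(\xi)&=\xi-\lambda V(\xi).
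\end{aligned}
\end{equation}
Thus $U=\nabla\phi(a)$ and $b=\nabla\phi(V)$. Under $\E$ we always evaluate $(a,U)$ at $\xi$ and $(b,V)$ at $\xi'$. We write $\bar a,\bar U,\bar b,\bar V$ for the averages and set
\begin{equation}\label{data}
\begin{gathered}
u=\bar U-\bar b,\qquad v=\bar V-\bar a,\qquad \Delta=\E[Ua^\top]-\E[bV^\top],\\
\hat E=\E\ip{a-V}{U-b}+\lambda\,\E\big(\|U\|^2+\|V\|^2\big).
\end{gathered}
\end{equation}
The matrix $\Delta$ is a secant residual. If $h$ is quadratic with Hessian $J$ and $P=W^\top JW$, then $\Delta\to(P-P^{-1})/d$ as $\lambda\to0$. This limit vanishes exactly when $G=J$.

\textbf{Algorithm~\ref{alg1}} keeps one frame per block, with a common $\tau$. Step 2 is the usual scaled proximal step, with a running estimate $\hat y$ in place of the gradient. The numbers $\bar E_i$ are upper bounds on the potentials of the blocks.

\begin{algorithm}[ht]
\caption{Block proximal variable metric method}\label{alg1}
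\textbf{Require:} $(x,y)=(x^0,y^0)$, $\tau=LR^2$, and $W_i=L^{-1/2}I$, $\bar E_i=5$ for all $i$.\\
\textbf{For} $k=0,1,\dots$:
\begin{enumerate}
\item \textbf{Probe.} For each block compute $\tilde u_i,\tilde v_i,\tilde\Delta_i$ within distance $\theta$ of $u_i,v_i,\Delta_i$, and a number $\tilde E_i\in[\hat E_i,\hat E_i+1]$. Set
\[
\bar E_i\leftarrow\min\{\bar E_i,\tilde E_i\},\qquad \omega_i=\exp(\bar E_i),\qquad \gamma_i=\alpha\omega_i/\|\omega\|.
\]
\item \textbf{Proximal step.} With $G=\operatorname{diag}((W_iW_i^\top)^{-1})$ and $\hat y_i=y_i+\gamma_i\sqrt\tau\,W_i^{-\top}(\tilde u_i-\tilde v_i)$, compute
\[
x^+=\argmin_z\Big\{g(z)+\ip{\hat y}{z-x}+\tfrac12\|z-x\|_G^2\Big\},\qquad y^+=\hat y+G(x^+-x).
\]
Put $p_i=W_i^{-1}(x_i^+-x_i)/\sqrt\tau$ and $q_i=W_i^\top(y_i^+-y_i)/\sqrt\tau$.
\item \textbf{Rank-one update.} Let $\chi_i=1$ if $\|\tilde\Delta_i\|\ge\rho/2$, and $\chi_i=0$ otherwise. If $\chi_i=1$, take unit vectors $l,r$ with $l^\top\tilde\Delta_ir=\|\tilde\Delta_i\|$ and set $W_i\leftarrow W_i\big(I-\frac{\lambda\rho}{200}lr^\top\big)$.
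\item \textbf{Set} $(x,y)\leftarrow(x^+,y^+)$, $\tau\leftarrow\tau/(1+\theta)$ and $\bar E_i\leftarrow\bar E_i+c_i+2K\theta$, where
\[
c_i=\ip{\tilde u_i}{p_i}+\ip{\tilde v_i}{q_i}+\Gamma\big(\|p_i\|^2+\|q_i\|^2\big)-\beta\chi_i .
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg1}]\label{thm1}
Under Assumption~\ref{A1}, for every initial pair and every $k\ge0$,
\begin{align*}
F(x^k)-F^*&\le4md^2K\,LR^2\,(1+\theta)^{-k},\\
\|F'(x^k)\|&\le8d\sqrt{mK}\,\varkappa^{3/2}(1+\theta)^{-k/2}\,\|F'(x^0)\|.
\end{align*}
An iteration needs one scaled proximal step and $O(d^2\log(2n\varkappa))$ evaluations of $\nabla f$. Hence, for $\epsilon\in(0,1)$, we have $\|F'(x^k)\|\le\epsilon\|F'(x^0)\|$ after
\[
O\big(d^8K^5\sqrt m\,\log(2n\varkappa/\epsilon)\big)\ \text{ iterations.}
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:alg1}.\end{proof}

\begin{remark}\label{rem:ps}
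Consider the partially separable problem $\min_wg_0(w)+\sum_if_i(A_iw)$, where the stacked matrix $A$ is injective. It has the form \eqref{prob}, with $g(Aw)=g_0(w)$ and $g=+\infty$ off the range of $A$. One evaluation of $\nabla f$ then means one gradient of each element, at points chosen separately. If $g_0$ is quadratic, Step 2 is one linear system. Elements that are only convex are handled by adding a small quadratic, since $\varkappa$ enters the iteration count only through a logarithm.
\end{remark}

\textbf{Algorithm~\ref{alg2}} adds a standard local phase, which uses the grouped differences of \cite{CPR74}.

\begin{algorithm}[ht]
\caption{Super-linear variant}\label{alg2}
Run Algorithm~\ref{alg1} until $\|F'(x)\|\le\mu^2/(6L_H)$. Then repeat:
\begin{enumerate}
\item Let $t=\|F'(x)\|/(\mu\sqrt d)$. Let $G_i$ be the symmetric part of the matrix with columns $(\nabla f_i(x_i+te_j)-\nabla f_i(x_i))/t$, $j=1,\dots,d$. Put $G=\operatorname{diag}(G_i)$.
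\item Replace $(x,y)$ by the pair $(x^+,y^+)$ of Step 2 of Algorithm~\ref{alg1}, computed with this $G$ and $\hat y=\nabla f(x)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem for Algorithm~\ref{alg2}]\label{thm2}
Under Assumptions~\ref{A1} and~\ref{A2} there is
\[
N_0=O\Big(d^{10}K^5\sqrt m\,\log(2n\varkappa)\,\log\big(2n\varkappa(1+L_H\|F'(x^0)\|/\mu^2)\big)\Big)
\]
such that the iterate $x$ held after any $N\ge N_0$ gradient evaluations satisfies
\[
\|F'(x)\|\le\frac{\mu^2}{3L_H}\,2^{-2^{\lfloor(N-N_0)/(d+1)\rfloor}} .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:alg2}.\end{proof}

For the lower bounds we allow stronger oracles. An \emph{$f$-call} at $x$ returns $f_i(x_i)$, $\nabla f_i(x_i)$ and $\nabla^2f_i(x_i)$ for all $i$. A \emph{$g$-call} submits any strongly convex function $\Omega:\R^n\to\R$ and returns $\argmin(g+\Omega)$. This covers dense metrics and the cubic subproblems of \cite{WFO24}. Let $\mathcal P_{m,d}$ be the class of problems \eqref{prob} with
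\[
\mu=m^{-4},\qquad L=2,\qquad L_H=dm^2,
\]
in which $g$ is the indicator of a polytope in the ball $\|x\|\le\sqrt{2m}$ and $\|\nabla f(0)\|\le1$.

\begin{theorem}[Optimality of the exponent $1/2$]\label{thm3}
There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $m\ge2$ and $Q,T\ge1$ satisfy
\[
T\le c\,Q^{-1/(d-2)}\sqrt{m/\log m}.
\]
For every deterministic method making at most $Q$ $f$-calls and $T$ $g$-calls, there is a problem in $\mathcal P_{m,d}$ on which its output $x$ has $F(x)-F^*>m^{-2}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:low1}.\end{proof}

\begin{remark}
For fixed $d\ge3$, the total number of calls must therefore be at least of order $(m/\log m)^{1/2-1/(2d-2)}$. For $d=\lceil\log m\rceil+2$, order $\sqrt{m/\log m}$ proximal steps are needed even with polynomially many Hessians. In that case Theorems~\ref{thm1} and~\ref{thm3} show that the complexity of reaching accuracy $m^{-2}$ on $\mathcal P_{m,d}$ is $\sqrt n$, up to powers of $\log n$. The same holds for the waiting time in Theorem~\ref{thm2}, because $F(x)-F^*\le\|F'(x)\|^2/(2\mu)$.
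\end{remark}

Polynomially many gradients are still needed when $g$ is known completely.

\begin{theorem}\label{thm4}
Let $d\ge13$ and let $m$ be large enough in terms of $d$. There is a function $g$ with the following property. For every randomized method that knows $g$ and makes at most $m^{1/3-4/d}$ $f$-calls, there is a problem in $\mathcal P_{m,d}$ with this $g$ on which $F(x)-F^*>m^{-2}$ with probability at least $1/2$.
\end{theorem}
\begin{proof}See Section~\ref{sec:low2}.\end{proof}

\section{Convergence Analysis}

\subsection{Preliminaries}
Fix one block and one frame. For $a,b\in\R^d$ put $X=x+\sqrt\tau Wa$ and $Y=y+\sqrt\tau W^{-\top}b$. A change of variables gives $\tau\phi^*(b)=h^*(Y)-\ip x{Y-y}$. Hence
\begin{equation}\label{gap}
D(a,b):=\phi(a)+\phi^*(b)-\ip ab=\tau^{-1}\big(h(X)+h^*(Y)-\ip XY\big)\ge0 .
\end{equation}
The function $D$ is convex in each argument separately. Write $\psi_\lambda(\xi)=\min_z\{\psi(z)+\frac1{2\lambda}\|z-\xi\|^2\}$ for the Moreau envelope. The \emph{potential} of the frame is
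\begin{equation}\label{pot}
\begin{split}
E&:=\E\big[\phi_\lambda(\xi)+(\phi^*)_\lambda(\xi')\big]\\
&=\min_{a,b:\,\Xi\to\R^d}\Big\{\E D(a,b)+\ip{\bar a}{\bar b}+\tfrac1{2\lambda}\E\big(\|a-\xi\|^2+\|b-\xi'\|^2\big)\Big\}.
\end{split}
\end{equation}
The probes \eqref{probes} attain the minimum. For $b$ this follows from $V\in\partial\phi^*(b)$. From now on $a,b$ denote the probes, and we put
\[
S=\E\big(\|U\|^2+\|V\|^2\big),\qquad Z=\ip{a-V}{U-b},\qquad\zeta=\E Z .
\]

\begin{lemma}\label{lem:basic}
We have $0\le D(a,b)\le Z$ and $\E D(a,b)+\lambda S/4\le E\le\hat E$. If $E\le K$, then:
\begin{enumerate}
\item[(i)] $\|a(\xi)-\xi\|\le\rho$ and $\|b(\xi)-\xi\|\le\rho$ for all $\xi\in\Xi$, and hence $\|\bar a\|,\|\bar b\|\le\rho$;
\item[(ii)] $\|u\|^2+\|v\|^2\le5K/\lambda$;
\item[(iii)] $D(w,0)\le4d^2K$ whenever $\|w\|\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\phi(a)+\phi^*(U)=\ip aU$ and $\phi(V)+\phi^*(b)=\ip Vb$, we have $Z=D(a,b)+D(V,U)\ge D(a,b)$. Next, $\bar a=-\lambda\bar U$ and $\bar b=-\lambda\bar V$, so $|\ip{\bar a}{\bar b}|\le\lambda^2S/2\le\lambda S/4$. The bounds on $E$ follow from $E=\E D(a,b)+\ip{\bar a}{\bar b}+\lambda S/2$ and $\hat E=\zeta+\lambda S$.

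If $E\le K$, then $S\le4K/\lambda$. Thus $\lambda^2\|U(\xi)\|^2\le2d\lambda^2S\le8dK\lambda=\rho^2$, and likewise for $V$. This is (i). Since $u=\bar U+\lambda\bar V$ and $v=\bar V+\lambda\bar U$, we get $\|u\|^2+\|v\|^2\le(1+\lambda)^2S$, which gives (ii).

By (i), every unit vector $z$ has $\max_\xi\ip z{a(\xi)}\ge d^{-1/2}-\rho\ge\rho$. So the convex hull of the points $a(\xi)$ contains the ball of radius $\rho$. The same holds for the points $b(\xi)$. Separate convexity gives $D(w,0)\le\max_{\xi,\xi'}D(a,b)\le4d^2\,\E D(a,b)\le4d^2K$.
\end{proof}

The next lemma shows that $u$, $v$ and $\Delta$ act as partial gradients of $E$.

\begin{lemma}\label{lem:move}
\emph{(i)} Let $E\le K$ and $\eta:=(\|p\|^2+\|q\|^2+\|\Theta\|^2)^{1/2}\le1/2$. The frame
\[
\big(x+\sqrt\tau Wp,\ y+\sqrt\tau W^{-\top}q,\ W(I+\Theta),\ \tau\big)
\]
has potential at most $E+\ip up+\ip vq+\tr(\Delta^\top\Theta)+50\eta^2/\lambda$.

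\emph{(ii)} For any frame, replacing $\tau$ by $\tau/(1+\theta)$ multiplies the potential by at most $1+\theta$.
\end{lemma}
\begin{proof}
(i) In \eqref{pot} for the new frame, use the trial maps
\[
a^+=(I+\Theta)^{-1}(a-p),\qquad b^+=(I+\Theta)^\top(b-q).
\]
They represent the same points $X,Y$, so by \eqref{gap} the term $\E D$ does not change. The second term changes by $-\ip{\bar b}p-\ip{\bar a}q+\ip pq$. Moreover
\[
a^+-a=-p-\Theta a+r,\qquad r=\Theta p+(I+\Theta)^{-1}\Theta^2(a-p).
\]
As $\|a\|\le2$, we have $\|r\|\le6\eta^2$ and $\|a^+-a\|\le6\eta$. Using $\|U\|\le1/\lambda$,
\[
\frac{\|a^+-\xi\|^2-\|a-\xi\|^2}{2\lambda}=-\ip U{a^+-a}+\frac{\|a^+-a\|^2}{2\lambda}\le\ip U{p+\Theta a}+\frac{24\eta^2}\lambda .
\]
Since $b^+-b=-q+\Theta^\top b-\Theta^\top q$, the corresponding change for $b$ is at most $\ip V{q-\Theta^\top b}+24\eta^2/\lambda$. Averaging and adding proves (i).

(ii) Let $\sigma^2=1+\theta$. The new local function is $\sigma^2\phi(\cdot/\sigma)$, with conjugate $\sigma^2\phi^*(\cdot/\sigma)$. So the new potential is $\sigma^2\Upsilon(1/\sigma)$, where $\Upsilon(t)=\E[\phi_\lambda(t\xi)+(\phi^*)_\lambda(t\xi')]$. The function $\Upsilon$ is convex and even, so $\Upsilon(1/\sigma)\le\Upsilon(1)=E$.
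\end{proof}

We now prove the key estimate. If the secant residual is small and the potential is large, then $u$ and $v$ have a negative inner product.

\begin{lemma}\label{lem:key}
If $E\le K$ and $\|\Delta\|\le\rho$, then $\ip uv\le12d-\hat E/2$.
\end{lemma}
\begin{proof}
Put $A=\E[Ua^\top]$ and $B=\E[Vb^\top]$, so that $\Delta=A-B^\top$. Let
\[
t=\tr A+\tr B,\qquad \nu=\rho\,\E\big(\|U\|+\|V\|\big).
\]
Lemma~\ref{lem:basic}(i) gives $\lambda S\le\nu$ and $\|a\|^2,\|b\|^2\le2$. We have
\begin{equation}\label{Z}
Z=\ip aU+\ip bV-\ip ab-\ip UV .
\end{equation}
Averaging gives $\zeta=t-\ip{\bar a}{\bar b}-\ip{\bar U}{\bar V}$. Therefore
\begin{equation}\label{k1}
\ip uv=\ip{\bar U}{\bar V}+\ip{\bar a}{\bar b}+\lambda\big(\|\bar U\|^2+\|\bar V\|^2\big)\le t-\zeta+\nu .
\end{equation}
It remains to show that $t$ and $\nu$ are small compared with $\zeta$.

\emph{Bound on $\nu$.} Fix $\xi$ and let $w=U(\xi)-\bar b$. Convexity of $D(\cdot,b)$ and $D\ge0$ give $\ip{U-b}{z-a}\le D(z,b)$ for all $z$. Average this over $\xi'$. Then sum it over the $d$ points $z=a(\pm e_j)$, where the sign is that of $w_j$. Each of these satisfies $\ip wz\ge|w_j|-\rho\|w\|$, so
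\[
(1-d\rho)\|w\|\le d\ip w{a(\xi)}+2d\,\E D(a,b)\le d\ip w{a(\xi)}+2d\zeta .
\]
Averaging over $\xi$ yields $0.99\,\E\|U-\bar b\|\le d(\tr A+\rho^2+2\zeta)$. In the same way, $0.99\,\E\|V-\bar a\|\le d(\tr B+\rho^2+2\zeta)$. Hence $\E(\|U\|+\|V\|)\le2d(t+4\zeta+1)$, that is,
\begin{equation}\label{k2}
50\nu\le t+4\zeta+1 .
\end{equation}

\emph{Bound on $t$.} Multiply \eqref{Z} by $ab^\top$ and average. Since $\E[\ip UVab^\top]=A^\top B$,
\[
A^\top B=-\E[Z\,ab^\top]+\E[\ip aUa]\,\bar b^\top+\bar a\,\E[\ip bVb]^\top-\E[\ip ab\,ab^\top].
\]
Because $Z\ge0$, this gives $\|A^\top B\|_*\le2\zeta+2\nu+4$. Also $A^2=B^\top A+\Delta A$ and $\|\Delta A\|_*\le\rho\|A\|_*\le2\nu$. Let $z_1,\dots,z_d$ be the complex eigenvalues of $A$. By Weyl's inequality, the moduli of the eigenvalues of a matrix sum to at most its nuclear norm. Applying this to $A^2$,
\[
(\tr A)^2\le d\sum_j|z_j|^2\le d\|A^2\|_*\le d(2\zeta+4\nu+4).
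\]
Now $t=2\tr A-\tr\Delta$ and $|\tr\Delta|\le1$. With $2\sqrt{ds}\le s/8+8d$ we obtain
\begin{equation}\label{k3}
t\le\zeta/4+\nu/2+10d .
\end{equation}

Inequalities \eqref{k2} and \eqref{k3} give $49.5\,\nu\le4.25\,\zeta+11d$, so $\nu\le\zeta/10+d$. Then \eqref{k1} and \eqref{k3} give $\ip uv\le-0.6\,\zeta+11.5\,d$. Finally $\hat E\le\zeta+\nu\le1.1\,\zeta+d$, and the claim follows because $\zeta\ge0$.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg1}}\label{sec:alg1}

Let $E_i$ be the potential of block $i$. In a given iteration put
\[
\ell_i=\ip{\tilde u_i}{p_i}+\ip{\tilde v_i}{q_i},\qquad\eta_i^2=\|p_i\|^2+\|q_i\|^2 .
\]
The proximal step turns negative inner products into descent, whatever $g$ is.

\begin{lemma}\label{lem:prox}
In every iteration $-y^+\in\partial g(x^+)$, and
\[
\sum_i\gamma_i\ell_i\le\sum_i\gamma_i^2\ip{\tilde u_i}{\tilde v_i},\qquad\sum_i\eta_i^2\le\sum_i\gamma_i^2\|\tilde u_i-\tilde v_i\|^2 .
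\]
\end{lemma}
\begin{proof}
The inclusion is the optimality condition of Step 2. Monotonicity of $\partial g$ gives $\ip pq=\tau^{-1}\ip{x^+-x}{y^+-y}\le0$. Let $\hat u=(\gamma_i\tilde u_i)_i$ and $\hat v=(\gamma_i\tilde v_i)_i$. The formula for $y^+$ reads $q=p+\hat u-\hat v$. With $r=p-\hat v=q-\hat u$,
\[
\ip{\hat u}p+\ip{\hat v}q=\ip{\hat u}{\hat v}+\ip pq-\|r\|^2\le\ip{\hat u}{\hat v}.
\]
Also $\|p\|^2+\|q\|^2\le\|p-q\|^2=\|\hat u-\hat v\|^2$.
\end{proof}

\begin{lemma}\label{lem:inv}
At the start of every iteration, $E_i\le\bar E_i$ for all $i$ and $\sum_i\exp(\bar E_i)\le e^K$. In particular $E_i\le K$.
\end{lemma}
\begin{proof}
\emph{Initialization.} Initially $\sqrt\tau W_i=RI$. So $\phi(a)$ is the sum of $\frac12(\|a\|-1)_+^2$ and a convex function with $1$-Lipschitz gradient, and $\|\nabla\phi(0)\|\le\mu/L\le1$. Hence $\E\phi(\xi)\le\phi(0)+\frac12$ and
\[
\phi^*(\xi)\le-\phi(0)+\sup_{s\ge0}\big\{2s-\tfrac12(s-1)_+^2\big\}=-\phi(0)+4 .
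\]
Thus $E_i\le5$. Also $me^5\le e^K$.

\emph{The computed data.} Assume the claim at the start of an iteration. Step 1 preserves it, since $E_i\le\hat E_i\le\tilde E_i$. Below, $\bar E_i$ denotes the value after Step 1, and $\Phi=\sum_i\omega_i\le e^K$.

By Lemma~\ref{lem:basic}(ii), $\|\tilde u_i\|^2+\|\tilde v_i\|^2\le\Gamma$, and $\ip{\tilde u_i}{\tilde v_i}$ differs from $\ip{u_i}{v_i}$ by at most $2\sqrt\Gamma\theta\le1$. Suppose $\chi_i=0$ and $\bar E_i\ge30d$. Then $\|\Delta_i\|\le\rho$ and $\hat E_i\ge30d-1$, so Lemma~\ref{lem:key} gives $\ip{\tilde u_i}{\tilde v_i}\le-1$. Otherwise $\ip{\tilde u_i}{\tilde v_i}\le\Gamma/2\le\Gamma-1$. In all cases,
\begin{equation}\label{dich}
\ip{\tilde u_i}{\tilde v_i}\le-1+\Gamma\chi_i+\Gamma\,\mathbf 1[\bar E_i<30d].
\end{equation}
Lemma~\ref{lem:prox} gives
\begin{equation}\label{small}
\sum_i\eta_i^2\le2\alpha^2\Gamma,\qquad|\ell_i|\le\sqrt\Gamma\,\eta_i\le\sqrt2\,\alpha\Gamma\le\beta .
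\end{equation}

\emph{The bounds $\bar E_i$ stay valid.} Step 3 uses $\Theta=-\chi_is\,lr^\top$ with $s=\lambda\rho/200$. Therefore
\[
\tr(\tilde\Delta_i^\top\Theta)+50\|\Theta\|^2/\lambda\le\chi_i\big(-s\rho/2+50s^2/\lambda\big)=-\beta\chi_i .
\]
The errors in $\tilde u_i,\tilde v_i,\tilde\Delta_i$ change the linear terms of Lemma~\ref{lem:move}(i) by at most $\theta(\|p_i\|+\|q_i\|+s)\le\theta$. Since $50/\lambda\le\Gamma$, the two parts of that lemma bound the new potential by
\[
(1+\theta)(\bar E_i+c_i+\theta)\le\bar E_i+c_i+2K\theta .
\]

\emph{The sum stays bounded.} The new sum is $\Phi^+=e^{2K\theta}\sum_i\omega_ie^{c_i}$. If $\Phi\le e^K/2$, then $\Phi^+\le e^K$, because $c_i+2K\theta\le2\beta+2K\theta\le\log2$. Suppose now that $\Phi>e^K/2$.

By \eqref{small}, $|c_i|\le1$ and $c_i^2\le8\Gamma\eta_i^2+2\beta^2\chi_i$. Hence
\[
e^{c_i}\le1+c_i+c_i^2\le1+\ell_i+9\Gamma\eta_i^2-\beta\chi_i/2 .
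\]
Since $\alpha\Gamma^2=\rho^2/100$, we have $\sum_i9\Gamma\omega_i\eta_i^2\le18\alpha^2\Gamma^2\|\omega\|\le\alpha\|\omega\|/4$. By Lemma~\ref{lem:prox} and \eqref{dich},
\[
\sum_i\omega_i\ell_i\le\frac\alpha{\|\omega\|}\sum_i\omega_i^2\ip{\tilde u_i}{\tilde v_i}\le-\alpha\|\omega\|+\alpha\Gamma\sum_i\omega_i\chi_i+\alpha\|\omega\|\,\frac{\Gamma me^{60d}}{\|\omega\|^2}.
\]
The middle term is absorbed by the metric updates, as $\alpha\Gamma\le\beta/2$. For the last term, note that $\|\omega\|^2\ge\Phi^2/m\ge e^{2K}/(4m)$ and $\Gamma=64\cdot10^4d^3K^2\le3K^5$. So the fraction is at most $4\Gamma e^{-K}\le12K^5e^{-K}\le1/4$, because $K\ge60$. Altogether,
\[
\sum_i\omega_ie^{c_i}\le\Phi-\frac{\alpha\|\omega\|}2\le\Big(1-\frac\alpha{2\sqrt m}\Big)\Phi=(1-2K\theta)\Phi .
\]
Thus $\Phi^+\le\Phi\le e^K$.
\end{proof}

\begin{lemma}\label{lem:cost}
Step 1 can be carried out with $O(d^2\log(2n\varkappa))$ evaluations of $\nabla f$.
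\end{lemma}
\begin{proof}
For $\|w\|=\rho$, strong convexity and Lemma~\ref{lem:basic}(iii) give
\[
\mu\|Ww\|^2\le\phi(w)+\phi(-w)-2\phi(0)\le D(w,0)+D(-w,0)\le8d^2K .
\]
So $\nabla\phi$ has Lipschitz constant $2L\|W\|^2\le16d^2K\varkappa/\rho^2$. Let $\psi$ be one of the $4d$ objectives in \eqref{probes}. It is $\lambda$-strongly convex, so its condition number $\kappa$ is at most polynomial in $2n\varkappa$. Its minimizer $z^*$ has norm at most $1/\lambda$, by Lemma~\ref{lem:basic}(i).

Run the center of gravity method on $\psi$ from the ball of radius $2/\lambda$. By Gr\"unbaum's theorem \cite{Gru60}, each cut keeps at most a fraction $1-1/e$ of the volume. Let $\delta\le1$. A query $z$ with $\|z-z^*\|\ge\delta$ satisfies $\ip{\nabla\psi(z)}{z-z^*}\ge\|\nabla\psi(z)\|\delta/\kappa$, so its cut keeps the ball of radius $\delta/\kappa$ around $z^*$. Hence one of the first $O(d\log(2\kappa/(\lambda\delta)))$ queries is within $\delta$ of $z^*$. The query with the smallest gradient is then within $\kappa\delta$ of $z^*$.

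The quantities \eqref{data} are linear or quadratic in vectors of norm at most $1/\lambda$. It therefore suffices to take $\kappa\delta$ to be a small constant times $\lambda^2\theta$. Finally, one evaluation of $\nabla f$ answers one query in every block.
\end{proof}

Using the ellipsoid method here costs another factor $d$ in gradients. It makes the arithmetic per block polynomial in $d$ and $\log(2n\varkappa)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
Let $h=\sum_ih_i$, $(x,y)=(x^k,y^k)$ and $\mathcal G=h(x)+h^*(y)-\ip xy$. By \eqref{gap}, Lemma~\ref{lem:basic}(iii) and Lemma~\ref{lem:inv},
\[
\mathcal G\le4md^2K\tau=4md^2K\,LR^2(1+\theta)^{-k}.
\]
Add the inequalities $g(x^*)\ge g(x)-\ip y{x^*-x}$ and $h(x^*)\ge\ip y{x^*}-h^*(y)$. Since $h\ge f$ and $h(x^*)=f(x^*)$, we get $F(x)-F^*\le\mathcal G$.

The gradient of $h$ is $2L$-Lipschitz, so $\|\nabla h(x)-y\|\le2\sqrt{L\mathcal G}$. The gradient of $h-f$ is $L$-Lipschitz and vanishes at $x^*$. Hence $\|\nabla h(x)-\nabla f(x)\|\le L\|x-x^*\|\le L\sqrt{2\mathcal G/\mu}$. Together these give $\|F'(x)\|\le4\sqrt{\varkappa L\mathcal G}$, which is the second bound. Lemma~\ref{lem:cost} gives the cost.
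\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg2}}\label{sec:alg2}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
Theorem~\ref{thm1} bounds the cost $N_0$ of the first phase. In the second phase, suppose $\gamma:=\|F'(x)\|\le\mu^2/(6L_H)$. Each difference quotient has error at most $L_Ht/2$. Hence
\[
\|G-\nabla^2f(x)\|\le\sqrt d\,L_Ht/2=L_H\gamma/(2\mu),\qquad G\succeq\tfrac\mu2I .
\]
Let $s=x^+-x$. Since $y^+-y=F'(x)+Gs$, monotonicity of $\partial g$ gives $\ip{Gs}s\le\gamma\|s\|$, so $\|s\|\le2\gamma/\mu$. Therefore
\[
\|F'(x^+)\|=\|\nabla f(x^+)-\nabla f(x)-Gs\|\le\frac{L_H}2\|s\|^2+\frac{L_H\gamma}{2\mu}\|s\|\le\frac{3L_H}{\mu^2}\gamma^2 .
\]
The quantity $3L_H\gamma/\mu^2$ is initially at most $1/2$, and each step replaces it by at most its square. A step costs $d+1$ evaluations of $\nabla f$.
\end{proof}

\section{Lower Bounds}

\subsection{Preliminaries}

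In both constructions, each block penalizes the distance to a circular cone. In a few blocks a thin cap is cut from the cone. The cut can be detected only by a query in almost the right direction.

Given $J\ge2$, choose unit vectors $v_1,\dots,v_J\in\R^{d-1}$ at mutual distance at least $s=J^{-1/(d-2)}$. This is possible: a maximal $s$-separated subset of the sphere projects to an $s$-net of the unit ball of $\R^{d-2}$, so it has at least $s^{-(d-2)}$ points. Put
\[
\delta=\tfrac18J^{-2/(d-2)},\qquad\eta=m^{-2},
\]
and write points of $\R^d$ as $z=(t,w)\in\R\times\R^{d-1}$. We say that $z$ \emph{points at} $r$ if $\ip{v_r}w>(1-\delta)\|w\|$. In that case $w/\|w\|$ is at distance less than $s/2$ from $v_r$, so $z$ points at no other index. Define
\[
C=\{(t,w):\|w\|\le t\},\qquad\Lambda_r(t,w)=\ip{v_r}w-(1-\delta)t,\qquad C_r=C\cap\{\Lambda_r\le2\eta\}.
\]
Each block $i$ is either \emph{unmarked}, with $S_i=C$, or \emph{marked with $r$}, with $S_i=C_r$. With $\mathbb B$ the unit ball of $\R^d$, set
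\[
f_i(z)=\frac1{|\mathbb B|}\int_{\mathbb B}\tfrac12\dist^2(z+\eta z',S_i)\,dz'+\frac{\eta^2}2\|z\|^2 .
\]

\begin{lemma}\label{lem:gadget}
For every marking, $f$ has the constants required in $\mathcal P_{m,d}$. Moreover:
\begin{enumerate}
\item[(i)] If $z$ does not point at $r$, marking block $i$ with $r$ does not change $f_i$ near $z$.
\item[(ii)] Let $g$ be an indicator function, and suppose some $x^\circ\in\dom g$ has $x_i^\circ\in S_i$ and $\|x_i^\circ\|^2\le2$ for all $i$. If $F(x)-F^*\le m^{-2}$, then $\Lambda_r(x_i)\le6/m$ for every block $i$ marked with $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\frac12\dist^2(\cdot,S_i)$ is convex with $1$-Lipschitz gradient, so its Hessian lies between $0$ and $I$ almost everywhere. This gives $\mu$ and $L$. Shifting a ball of radius $\eta$ by a distance $\varepsilon$ replaces at most a fraction $d\varepsilon/\eta$ of its volume, which gives $L_H=d/\eta$. As $0\in S_i$, we have $\|\nabla f_i(0)\|\le\eta$.

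(i) The projection $\Pi_Cz=(t',w')$ has $t'\ge\|w'\|$, and $w'$ is a nonnegative multiple of $w$. So $\Lambda_r(\Pi_Cz)\le0$. The map $\Lambda_r\circ\Pi_C$ is $\sqrt2$-Lipschitz. Hence $\Pi_Cz'\in C_r$ whenever $\|z'-z\|\le\sqrt2\eta$, and the distances to $C$ and $C_r$ agree on this ball.

(ii) We have $F^*\le f(x^\circ)\le\frac32m\eta^2$, so $f(x)\le2m^{-2}$. By Jensen's inequality, $\frac12\dist^2(x_i,S_i)\le f_i(x_i)\le2m^{-2}$. Therefore $\Lambda_r(x_i)\le2\eta+2\dist(x_i,S_i)\le6/m$.
\end{proof}

\subsection{Methods with proximal access to $g$}\label{sec:low1}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
An output outside $\dom g$ has infinite error. An output in $\dom g$ is its own projection onto $\dom g$. After increasing $T$ by one, we may therefore assume that there are exactly $T$ $g$-calls and that the output is the answer to the last one.

Take $J=Q+1$ and $M=\lceil16T(4+\log T)/\delta\rceil$. For small $c$ we have $TM\le m$. Arrange $TM$ blocks in $T$ layers of $M$ blocks each. An \emph{atom} $(i,r)$ is the vector of $\R^n$ equal to $(1,v_r)$ in block $i$ and to zero elsewhere. The adversary keeps a set $\mathcal A_\ell$ of atoms of layer $\ell$. Initially it contains all of them, and no block is marked.

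\emph{The adversary.} Each $f$-call is answered with the current marking. The $t$-th $g$-call, with function $\Omega_t$, is handled as follows.
\begin{enumerate}
\item Choose two blocks of layer $t$ by the rule given below. For each of them, choose an index $r$ at which no earlier $f$-call pointed in that block. This is possible since $J>Q$. Reduce $\mathcal A_t$ to these two atoms.
\item Return the minimizer $x^t$ of $\Omega_t$ over
\[
\mathcal Z_t=\conv\big(\{w^1,\dots,w^{t-1}\}\cup(\mathcal A_1+\dots+\mathcal A_T)\big).
\]
Choose $w^t\in\conv(\mathcal A_1+\dots+\mathcal A_T)$ with $x^t\in\conv\{w^1,\dots,w^t\}$.
\item One of the two atoms, say $(i_t,r_t)$, has weight at least $1/2$ in $w^t$. Mark block $i_t$ with $r_t$ and remove this atom from $\mathcal A_t$.
\end{enumerate}
At the end, let $x^\circ$ be the sum of the remaining atoms. Let $g$ be the indicator of $\mathcal Z=\conv\{w^1,\dots,w^T,x^\circ\}$. The sets $\mathcal A_\ell$ only shrink, so $x^t\in\mathcal Z\subset\mathcal Z_t$, and all $g$-calls were answered correctly. By Lemma~\ref{lem:gadget}(i), so were all $f$-calls. The point $x^\circ$ vanishes on the marked blocks, so Lemma~\ref{lem:gadget}(ii) applies.

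\emph{The choice of blocks.} Let $\pi_s(i)$ be the first coordinate of block $i$ of $w^s$. On each layer, $\pi_s$ is a probability vector. Let $\mathsf L_s$ be the sum of $\pi_s(i_\ell)$ over the layers $\ell>s$ marked so far. Put $\vartheta=2T/M$ and $\Psi=\sum_{s=1}^T\exp(\mathsf L_s/\vartheta)$. Initially $\Psi=T$.

At call $t$, at most $T/\vartheta=M/2$ blocks $i$ of layer $t$ have $\pi_s(i)>\vartheta$ for some $s<t$. Marking any other block $i$ would raise $\Psi$ by at most
\[
\frac2\vartheta\sum_{s<t}e^{\mathsf L_s/\vartheta}\,\pi_s(i).
\]
These numbers sum over the layer to at most $2\Psi/\vartheta$. So at most $M/4$ of them exceed $8\Psi/(\vartheta M)=4\Psi/T$. At least $M/4\ge2$ blocks remain, and the adversary chooses two of them. At the end $\Psi\le T(1+4/T)^T\le e^4T$. Hence
\[
\mathsf L_s\le\vartheta(4+\log T)\le\delta/8\qquad\text{for all }s .
\]

\emph{The error.} Let $\Lambda(x)=\sum_\ell\Lambda_{r_\ell}(x_{i_\ell})$. At $x=w^s$, the terms with $\ell<s$ vanish. The term $\ell=s$ is at least $\delta/2$, and each term with $\ell>s$ is at least $-2\pi_s(i_\ell)$. Thus $\Lambda(w^s)\ge\delta/4$ for all $s$. By linearity,
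\[
\Lambda(x^T)\ge\delta/4\ge16T/M\ge16T/m .
\]
If $F(x^T)-F^*\le m^{-2}$, Lemma~\ref{lem:gadget}(ii) would give $\Lambda(x^T)\le6T/m$, a contradiction.
\end{proof}

\subsection{Methods that know $g$}\label{sec:low2}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm4}}]
Let $p=2^j$ be maximal with $p^3\le m$, and let $b=5j$ and $J=p^5$. Identify the indices $r$ with the words in $\{0,1\}^b$, and also with the polynomials of degree at most $4$ over $\mathbb F_p$. The graph of each polynomial has $p$ points in $\mathbb F_p^2$, and two distinct graphs share at most $4$ points. Use $H=\lfloor p\delta/40\rfloor$ layers, each with blocks indexed by $\mathbb F_p^2$.

For $\sigma\in\{0,1\}^H$ let $P_\ell(\sigma)=(\sigma_{\ell-b+1},\dots,\sigma_\ell)$, padded with zeros at nonpositive positions. Let $P'_\ell(\sigma)$ be the same word with its last bit flipped. Let $X(\sigma)\in\R^n$ equal $(1,v_{P_\ell(\sigma)})$ on the graph of $P_\ell(\sigma)$ in each layer $\ell$, and zero elsewhere. Let $g$ be the indicator of $\conv\{X(\sigma):\sigma\in\{0,1\}^H\}$.

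In instance $\sigma$, the blocks of layer $\ell$ on the graph of $P'_\ell(\sigma)$ are marked with $P'_\ell(\sigma)$. Lemma~\ref{lem:gadget}(ii) applies with $x^\circ=X(\sigma)$.

\emph{An accurate point determines $\sigma$.} Fix $x\in\dom g$ and a representation $x=\sum_{\sigma'}\pi(\sigma')X(\sigma')$ as a convex combination. Suppose $x$ is $m^{-2}$-optimal for instance $\sigma$. Fix $\ell$ and sum $\Lambda_{P'_\ell(\sigma)}$ over the $p$ marked blocks of layer $\ell$. At $x$, the sum is at most $6p/m\le1$. At $X(\sigma')$, it equals $p\delta$ if $P_\ell(\sigma')=P'_\ell(\sigma)$, and it is at least $-8$ otherwise. Hence
\[
\pi\{\sigma':P_\ell(\sigma')=P'_\ell(\sigma)\}\le9/(p\delta).
\]
Every $\sigma'\ne\sigma$ lies in this set for the first position $\ell$ at which it differs from $\sigma$. So $\pi(\sigma)\ge1-9H/(p\delta)>3/4$. Thus $x$ is accurate for at most one instance.

\emph{A call reveals few bits.} Fix the randomness of the method and draw $\sigma$ uniformly. Let the method make $T\le H/b-1$ calls. Consider the modified run in which call $s$ is answered as if only the layers $\ell\le sb$ were marked. In this run, query $s$ depends only on the first $(s-1)b$ bits of $\sigma$.

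For $\ell>sb$, the word $P'_\ell(\sigma)$ is uniform and independent of these bits. The $p^2$ blocks of layer $\ell$ in query $s$ point at no more than $p^2$ indices. So one of them points at $P'_\ell(\sigma)$ with probability at most $p^{-3}$. By Lemma~\ref{lem:gadget}(i) and a union bound, the modified run equals the true run except with probability $THp^{-3}\le1/p$.

The output of the modified run depends only on the first $Tb\le H-b$ bits. It is therefore accurate with probability at most $2^{-b}$. So the method succeeds with probability at most $1/p+p^{-5}\le1/2$. After averaging over its randomness, the same bound holds for some fixed $\sigma$.

Finally, $H/b$ is at least a constant times $m^{1/3-10/(3d-6)}/\log m$, and $10/(3d-6)<4/d$ for $d\ge13$.
\end{proof}

\section{Conclusion}

For composite problems with block diagonal Hessian and small blocks, a global super-linear guarantee costs about $\sqrt n$ oracle calls, with only polylogarithmic dependence on the conditioning and the starting point. For blocks of logarithmic size, no deterministic proximal method does better by more than logarithmic factors, even with exact Hessians.

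These are complexity results. The constants and the powers of $d$ in \eqref{par} are far too large for practical use, and we have not optimized them. Three questions remain open. For a fixed small $d$, the exponents in Theorems~\ref{thm1} and~\ref{thm3} differ by $1/(2d-2)$. When $g$ is known completely, we only place the exponent of the gradient complexity between $1/3-4/d$ and $1/2$. Finally, the analysis does not cover overlapping sparsity patterns when only the total gradient can be observed.

\end{document}
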